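# Convergence to Any Eigenvector of a Random Overcomplete Tensor: Lower Bounds and a Matching Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power iteration is the simplest way to search for a component of a symmetric tensor. For a random fourth-order tensor of dimension $d$ and rank $d^{3/2}\ll k\ll d^2$, Wu and Zhou showed that it stays near its starting point for about $k^{2/3}/d$ steps. We ask how far such lower bounds extend once the iterates begin to move.

For every even order at least four and every rank $k=d^{c}$ with $c>1$, the iterates leave their starting point after $\Theta(\sqrt{k/d})$ steps. They need $\Omega(\varepsilon^{-2}\sqrt{k/d})$ steps to settle within distance $\varepsilon$ of any point, component or not, and this holds down to polynomially small $\varepsilon$. The obstruction applies to every method that uses at most $d^{\eta}$ tensor–vector products, for a small $\eta>0$. For this class we determine its size exactly: computing some eigenvector to relative residual $\varepsilon$ takes $\Theta(\varepsilon^{-2/5})$ adaptive rounds.

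The proofs use Gaussian conditioning to bring the explored part of the tensor into a triangular form. The lower bound then follows from a three-term recurrence, and the upper bound from a multiscale construction.

## 1 Introduction

A symmetric tensor $\mathbf T\in(\mathbb R^d)^{\otimes p}$ can be contracted with $p-1$ vectors to give a vector $\mathbf T(I,u_1,\dots,u_{p-1})$. A unit vector $x$ is an *eigenvector* of $\mathbf T$ if $\mathbf T(I,x,\dots,x)$ is parallel to $x$. When $\mathbf T$ is a sum of incoherent rank-one terms, each term lies close to an eigenvector. Moment methods for latent variable models rely on this fact [AGH+14].

We study the random overcomplete model
$$\mathbf T=\sum_{i=1}^k a_i^{\otimes p},\qquad a_i\overset{\text{iid}}{\sim}\mathsf N(0,I_d/d),\qquad k\gg d,$$
with $p\ge4$ even. Sum-of-squares algorithms can decompose such tensors well beyond $k=d$ [MSS16], but they are expensive. The cheap alternative is power iteration,
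$$x_{t+1}=\frac{\mathbf T(I,x_t,\dots,x_t)}{\|\mathbf T(I,x_t,\dots,x_t)\|},$$
started from a unit vector $x_0$ independent of $\mathbf T$.

Wu and Zhou [WZ22] proved that this iteration is slow. For $p=4$ and $d^{3/2}\ll k\ll d^2$, it finds no component in $t\ll(\log k)^{-1/3}k^{2/3}/d$ steps, because $x_t$ stays close to $x_0$. Their argument says nothing about later times. In particular, it leaves open whether the iteration converges quickly once it has left $x_0$, perhaps to an eigenvector that is not a component.

### 1.1 Main results

Our first result finds the true time scale of the iteration and rules out fast convergence on that scale.

**Theorem 1.1** (No fast convergence to any point, informal, see Theorem 3.1). *Let $k\asymp d^c$ with $c>1$. There is $\eta>0$ such that the following holds with high probability. Power iteration leaves a small neighborhood of $x_0$ after $\Theta(\sqrt{k/d})$ steps, and it finds no component within $d^\eta\sqrt{k/d}$ steps. For small $\varepsilon\ge d^{-\eta}$, it needs $\Omega(\varepsilon^{-2}\sqrt{k/d})$ steps to settle in any ball of radius $\varepsilon$.*

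**Related work.** In the range of [WZ22], $\sqrt{k/d}$ exceeds $k^{2/3}/d$ by a factor of at least $d^{1/6}$. Fast convergence is known from a warm start [AGJ17], and Ge and Ma [GM17] describe the local maxima above a fixed level.

The closest results about limits other than a planted vector concern spherical spin glasses. Huang and Sellke [HS25] prove that Langevin dynamics finds no stable local optimum in dimension-free time. Their theorem gives no rate, and it does not cover saddles or general algorithms. Folena and Zamponi [FZ23] observe power laws for gradient flow by solving the mean-field equations numerically.

Query lower bounds are known for finding a planted eigenvector of a matrix [SER18] or a tensor [Kho27]. We are not aware of an earlier one for finding an arbitrary eigenvector of a random tensor.

Our second result shows exactly how far the underlying lower bound can be pushed. We normalize the residual of the eigenvector equation so that it has order one at a random point.

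**Theorem 1.2** (Optimal rate, informal, see Theorem 3.2). *Among methods that use at most a small power of $d$ tensor–vector products, the smallest residual attainable in $D\le d^\eta$ adaptive rounds is $\Theta(D^{-5/2})$.*

Within this budget, shifts, momentum and Newton steps with Krylov inner solves therefore cannot converge at a linear rate to any eigenvector.

**Proof technique.** As in [WZ22], we start from Gaussian conditioning [BM11]. We orthogonalize the queries, an idea also used in [SER18, MW22], and obtain a nonlinear analogue of the tridiagonal form of a Gaussian matrix [Tro84]. There are three new steps:

1. a deterministic inequality for this triangular form;
2. a simulation of $\tau\sqrt{k/d}$ power iterations in $O(\tau)$ rounds;
3. a construction that attains the inequality.

The construction takes place in a space similar to the tree space of [JP24]. Its initial point is the incremental message passing solution of [EMS21], and it grows by orthogonal increments as in [Sub21]. What is new is that each increment also cancels part of the earlier residual.

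**Organization.** Section 2 introduces the triangular form and proves the inequality. Section 3 states the theorems and outlines the proofs, and Section 4 lists what remains open. The full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Fix an even $p\ge4$ and $\gamma\in(0,1/2]$. We assume
$$d^{1+\gamma}\le k\le d^{1/\gamma},\qquad d\to\infty .$$
Constants $c,C$ depend only on $p$ and $\gamma$, and may change from line to line. "With high probability" means with probability $1-o(1)$. We write $\|\cdot\|$ for Hilbert and operator norms, $\Pi_V$ and $\Pi_V^\perp$ for orthogonal projections, and $\mathsf n(v)=v/\|v\|$. Polynomials act on vectors of $\mathbb R^k$ coordinatewise.

### 2.2 Power iteration and block methods

Let $G\in\mathbb R^{k\times d}$ have rows $\sqrt d\,a_i^{\mathsf T}$. Put $m=(p-1)!!$, $\delta=\sqrt{d/k}$ and $h=\delta/m$, and define
$$\mathcal S(x)=\|Gx\|_p^p,\qquad H(x)=\frac{\mathcal S(x)-mk\|x\|^p}{p\sqrt{kd}},\qquad W=\nabla H .$$
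For $p=4$, $\mathcal S$ is the objective of [WZ22], written on the unit sphere. Power iteration becomes
$$x_{t+1}=\mathsf n\big(x_t+hW(x_t)\big).\tag{1}$$
The *residual* of a unit vector is
$$\operatorname{res}(x)=\min_\mu\|W(x)-\mu x\|=\frac{d^{p/2}}{\sqrt{kd}}\min_\mu\|\mathbf T(I,x,\dots,x)-\mu x\|.$$

A *block method* works in rounds. In each round it requests a list of products $\mathbf T(I,u_1,\dots,u_{p-1})$. The requests may depend in any measurable way on earlier rounds and on independent randomness. At the end it outputs a unit vector. Some limit on the number of products is necessary, since $d^{p-1}$ of them reveal $\mathbf T$.

### 2.3 The reason for slow convergence

Expand $y^{p-1}=\sum_r c_r\,\mathrm{he}_r(y)$ in orthonormal Hermite polynomials. The sum runs over odd $r<p$, and all these $c_r$ are nonzero. For a Hilbert space $X$ and $u\in X$, let
$$\mathcal P(X)=\bigoplus_r\operatorname{Sym}^rX,\qquad \Phi(u)=\bigoplus_r c_ru^{\otimes r},\qquad \kappa(q)=\sum_rc_r^2q^r .$$
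Then $\kappa(1)=(2p-3)!!\le\kappa'(1)$, and
$$\langle\Phi(u),\Phi(v)\rangle=\kappa(\langle u,v\rangle).\tag{2}$$
For $p=4$ we have $\kappa(q)=9q+6q^3$. If $\psi\in\mathcal P(X')$ for a subspace $X'$, then $\langle\psi,\Phi(u)\rangle$ depends only on $\Pi_{X'}u$.

We identify $\mathcal P(\mathbb R^n)$ isometrically with the odd polynomials of degree less than $p$ in $\xi\sim\mathsf N(0,I_n)$. The identification sends $u^{\otimes r}$ to $\mathrm{he}_r(\langle\xi,u\rangle)$ for unit $u$, so that $\Phi(u)=\langle\xi,u\rangle^{p-1}$ for unit $u$. A *form* is a homogeneous polynomial of degree $p-1$.

A *triangular system* assigns to each $j\in[n]$ a level in $\{0,1,\dots\}$ and an element $\psi_j\in\mathcal P(\mathbb R^n)$, subject to two conditions:

- $\psi_j$ involves only variables whose level is lower than that of $j$;
- the nonzero $\psi_j$ are orthonormal.

Indices with $\psi_j=0$ are called *seeds*. Define $U\phi=(\langle\psi_j,\phi\rangle)_{j\le n}$ and $B_u=U\Phi'(u)$, and let
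$$\bar H(u)=\langle u,U\Phi(u)\rangle,\qquad\text{so that}\qquad\nabla\bar H(u)=U\Phi(u)+B_u^*u .\tag{3}$$
For unit $u$, put
$$\overline{\operatorname{res}}(u)=\min_\mu\|\nabla\bar H(u)-\mu u\|,\qquad \operatorname{def}(u)=\operatorname{dist}\big(\Phi(u),\operatorname{span}\{\psi_j\}\big).$$
Let $u_{>D}$ be the part of $u$ on levels above $D$. The next proposition says that an approximate critical point must have mass on high levels.

**Proposition 2.1.** *There is $c_0=c_0(p)>0$ such that, for every triangular system, integer $D\ge1$ and unit vector $u$,*
$$\overline{\operatorname{res}}(u)+\operatorname{def}(u)\le c_0D^{-5/2}\quad\Longrightarrow\quad\|u_{>D}\|\ge c_0D^{-1/2}.$$

*Proof.* Let $\varepsilon=\overline{\operatorname{res}}(u)+\operatorname{def}(u)$, $b=\sqrt{\kappa'(1)}$ and $\beta=\kappa''(1)/b^2$. Differentiating (2) gives
$$\Phi'(u)^*\Phi(u)=b^2u,\qquad \Phi'(u)^*\Phi'(u)=b^2(I+\beta uu^{\mathsf T}).$$
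Put $N=B_u^*/b$, $w_{-1}=U\Phi(u)/b$, and $w_j=N^ju$ for $j\ge0$. Since $U^*U$ is the projection onto $\operatorname{span}\{\psi_j\}$,
$$\|w_{-1}\|\le1,\qquad\|Nw_{-1}-u\|\le C\varepsilon,\qquad NN^{\mathsf T}\preceq I+\beta uu^{\mathsf T}.$$
Iterating the last inequality gives
$$\|N^j\|^2\le M_j:=1+\beta\sum_{0\le i<j}\|w_i\|^2.\tag{4}$$

Let $r_j=w_{j+1}+w_{j-1}-\nu w_j$ for $j\ge0$. By (3) we can choose $\nu$ so that $\|r_0\|\le\varepsilon/b$. We have $r_1=Nr_0+u-Nw_{-1}$, and $r_j=N^{j-1}r_1$ for $j\ge1$. Fix an integer $L\ge D$ and put $M=M_{3L+1}$. Then (4) gives $\bar r:=\max_{j\le3L}\|r_j\|\le C\varepsilon\sqrt M$.

We claim that for $0\le j\le L$ and $1\le l\le L$,
$$\|w_j\|\le2\|w_{j+l}\|+\|w_{j+2l}\|+2L^2\bar r.\tag{5}$$
If $|\nu|\le2$, write $\nu=2\cos\vartheta$. Induction on $l$ gives
$$w_{i+l}+w_{i-l}=2\cos(l\vartheta)\,w_i+\sum_{|a|<l}\frac{\sin((l-|a|)\vartheta)}{\sin\vartheta}\,r_{i+a},$$
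with the ratios defined by continuity. Their absolute values sum to at most $l^2$, so taking $i=j+l$ proves (5).

If $|\nu|>2$, then $\|w_{i+1}\|+\|w_{i-1}\|\ge2\|w_i\|-\bar r$. Since $\|w_0\|\ge\|w_{-1}\|$, this gives $\|w_{i+1}\|-\|w_i\|\ge-(i+1)\bar r$. Summing over $j\le i<j+l$ proves (5) in this case too.

Suppose that $\varepsilon\le L^{-5/2}$. Squaring (5) and averaging over $l$ gives $\|w_j\|^2\le CM/L$ for $j\le L$. Since $1=\|w_0\|^2$, it follows that $M_{D+1}\le C_1DM/L$. Take $L=\lceil2C_1\rceil D$, so that $M\ge2M_{D+1}$. The condition on $\varepsilon$ holds if $c_0$ is small.

Finally, $N$ strictly lowers levels, so $w_j=N^ju_{>D}$ for $j>D$. By (4), $M_{j+1}\le(1+\beta\|u_{>D}\|^2)M_j$ for these $j$. Hence $2\le(1+\beta\|u_{>D}\|^2)^{3L}$, which gives the conclusion. ∎

### 2.4 Gaussian conditioning

An *exploration* builds orthonormal vectors $e_1,\dots,e_n\in\mathbb R^d$. Write $V_j=\operatorname{span}(e_1,\dots,e_j)$ and $y_j=Ge_j$. Let $\mathcal F_j$ be generated by $(e_i,y_i)_{i\le j}$ and by randomness independent of $G$. Step $j$ is chosen using $\mathcal F_{j-1}$, and is one of the following.

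- **Seed step.** Choose a unit vector $e_j\perp V_{j-1}$ and set $\psi_j=0$.
- **Query step.** Choose a unit-norm form $\psi_j$ in $j-1$ variables, orthogonal to $\psi_1,\dots,\psi_{j-1}$. Set $f_j=\psi_j(y_1,\dots,y_{j-1})\in\mathbb R^k$ and $e_j=\mathsf n(\Pi^\perp_{V_{j-1}}G^{\mathsf T}f_j)$. If this projection vanishes, choose $e_j\perp V_{j-1}$ by a fixed rule.

After a query step, $G^{\mathsf T}f_j=\sum_{i\le j}\langle y_i,f_j\rangle e_i$ is $\mathcal F_j$-measurable. The $\psi_j$ define a triangular system for any choice of levels that respects their dependence. Let $V=V_n$ and $E=(e_1,\dots,e_n)$. An exploration that ends early is padded with seed steps.

**Lemma 2.2** (Triangular form). *There is $\eta_0>0$ such that, for any exploration with $n\le d^{\eta_0}$ steps, the following hold with high probability. Parts (i) and (ii) hold simultaneously for all unit $u\in\mathbb R^n$, with $x=Eu$.*

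*(i) $|H(x)-\bar H(u)|\le d^{-\eta_0}$ and $\operatorname{res}(x)\ge\overline{\operatorname{res}}(u)-d^{-\eta_0}$. If $\operatorname{def}(u)=0$, then also $\operatorname{res}(x)\le\overline{\operatorname{res}}(u)+d^{-\eta_0}$.*

*(ii) $\|Gx\|_\infty\le d^{1/5}$. If $x\in V_j$, then $\|\Pi_{V_j}^\perp W(x)\|\le d^C\operatorname{dist}(\Phi(u),\operatorname{span}(\psi_1,\dots,\psi_j))$.*

*(iii) $\|G\|\le2\sqrt k$. The quantities $|H|$, $\|W\|$ and $\|\nabla^2H\|$ are at most $C$ on the convex set $\mathcal K=\{x:\|x\|\le1,\ \operatorname{dist}(x,V)\le d^{-C}\}$.*

The proof is in Appendix C.

## 3 Proof overview

**Theorem 3.1.** *There are $c,C,\eta>0$ such that, with high probability, the following hold for all $0\le t\le d^\eta\sqrt{k/d}$. Write $\tau=1+t\sqrt{d/k}$.*

*(a) $\operatorname{res}(x_t)\ge c\tau^{-5/2}$ and $\min_{s\le t}\operatorname{res}(x_s)\le C\tau^{-1/2}$.*

*(b) There is $s$ with $t\le s\le C\tau^5\sqrt{k/d}$ and $\|x_s-x_t\|\ge c\tau^{-1/2}$.*

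*(c) $\max_i|\langle a_i,x_t\rangle|\le d^{-1/4}$ and $|\mathcal S(x_t)-mk|\le C\sqrt{kd}$.*

*(d) $\|x_t-x_0\|\le Ct\sqrt{d/k}$, and*
$$\mathcal S(x_t)-\mathcal S(x_0)=\Big(\frac{p\,(2p-3)!!}{(p-1)!!}+O\big(t\sqrt{d/k}\big)+o(1)\Big)\,td .$$

By (b), if all iterates after time $t$ lie in a ball of radius $\varepsilon$, then $\tau\ge c\varepsilon^{-2}$. This is the last assertion of Theorem 1.1.

**Remark 3.1.** The theorem locates the limits of both phenomena found in [WZ22]. By (d), the iterates stay near $x_0$ for $t\ll\sqrt{k/d}$. By (b) with $t=0$, they have left by time $C\sqrt{k/d}$.

For $p=4$, the constant in (d) is $20$. The gain of $20d$ per step was proved in [WZ22] for finitely many steps. It persists for all $t\ll\sqrt{k/d}$, and by (c) it fails at a large constant multiple of $\sqrt{k/d}$.

**Remark 3.2.** Projected gradient ascent on $\mathcal S$ with a fixed step size is (1) with some $h'\in(0,h)$ in place of $h$. Our proof of (a)–(c) uses only that the step tends to zero. These parts therefore hold for it, with $1/h'$ in place of $\sqrt{k/d}$.

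**Theorem 3.2.** *There are $c,C,\eta,\eta'>0$ such that the following hold for $1\le D\le d^\eta$.*

*(a) The output $x$ of any block method with $D$ rounds and at most $d^{\eta'}$ products satisfies $\operatorname{res}(x)\ge cD^{-5/2}$ with high probability.*

*(b) There is a block method with at most $D$ rounds and at most $CD^C\le d^{\eta'}$ products whose output satisfies $\operatorname{res}(x)\le CD^{-5/2}$ with high probability. For each $1\le l\le D$, after $l$ rounds it holds a vector within $Cl^{-1/2}$ of $x$.*

The construction behind (b) shows that both exponents in Proposition 2.1 are optimal.

### 3.1 Proof sketches

**The lower bound for block methods.** A method with $D$ rounds defines a triangular system in which its output lives on levels at most $D$. Proposition 2.1 and Lemma 2.2 then bound its residual from below.

**The lower bound for power iteration.** Treating every iteration as a round would lose the factor $\sqrt{k/d}$. Instead we run the entire iteration inside the subspace explored so far, and query along the resulting trajectory in one round. The trajectory is analytic in the step size, so few queries suffice. Each round halves the error bound, as in Picard iteration.

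**The upper bound.** We add orthogonal increments to a vector whose residual has order $\ell^{-5/2}$. Each increment takes $O(\ell)$ rounds, and removes a small fraction of the old residual. It also creates a new error. The main part of that error is orthogonal to the old residual, so the norm decreases by a constant factor.

## 4 Conclusion

Finding any eigenvector of a random overcomplete tensor takes $\Theta(\varepsilon^{-2/5})$ rounds. Power iteration spends at least order $\sqrt{k/d}$ steps to do the work of one round.

Three questions remain. First, the exponents are sharp for block methods, but we do not claim that they are sharp for power iteration. Theorem 3.1(a) only places its time to reach residual $\varepsilon$ between orders $\varepsilon^{-2/5}\sqrt{k/d}$ and $\varepsilon^{-2}\sqrt{k/d}$. Second, the exponent $\eta$ is small and has not been optimized. Third, we do not decide whether the iteration finds a component at a later polynomial time, as conjectured in [WZ22].

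## Appendix A. Power iteration beyond its initial phase: Proof of Theorem 3.1

Put $\tau_*=d^{\eta_0/6}$, $t_*=\lceil\tau_*/h\rceil$, $K=\lceil\tau_*^2\rceil$ and $\eta=\eta_0/36$. The following lemma bounds the number of queries needed along one trajectory.

**Lemma A.1.** *Let $H_0$ be a homogeneous polynomial of degree $p$ on $\mathbb R^j$, with $|H_0|\le\sqrt{\kappa(1)}+1$ on the unit sphere. Let $u_0$ be a unit vector and $u_{t+1}=\mathsf n(u_t+h\nabla H_0(u_t))$. For large $d$, there is a space of forms of dimension at most $C\tau_*K$ that lies within $C4^{-K}$ of $\Phi(u_t)$ for every $t\le t_*$.*

**Step 1. The exploration.** Start with the seed $e_1=x_0$ at level $0$. Let $V^{(l)}$ be the span of the vectors of level at most $l$, and let $\Pi_l$ be the projection onto it. Define the restricted iteration
$$x_0^{(l)}=x_0,\qquad x^{(l)}_{t+1}=\mathsf n\big(x_t^{(l)}+h\Pi_lW(x_t^{(l)})\big).$$
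The restriction of $H$ to $V^{(l)}$ is determined by the $y_j$ already revealed, so this trajectory is too.

For $l=0,\dots,K$, apply Lemma A.1 to that restriction. Take query steps until the $\psi_j$ span the resulting space of forms, and give these steps level $l+1$. If the hypothesis of the lemma fails, skip the round.

There are at most $C\tau_*K^2\le d^{\eta_0}$ steps in total. From now on we work on the event of Lemma 2.2. Since $|\bar H|\le\sqrt{\kappa(1)}$ on the sphere, part (i) shows that no round is skipped. Part (ii) gives
$$\|\Pi_{l+1}^\perp W(x_t^{(l)})\|\le d^C4^{-K}\le2^{-K}\qquad(l\le K,\ t\le t_*).\tag{6}$$

**Step 2. Comparison with the true iterates.** Let $\epsilon_l(t)=\|x_t-x_t^{(l)}\|$. If $x_t\in\mathcal K$, then Lemma 2.2(iii) and (6) give
$$\begin{aligned}\|W(x_t)-\Pi_{l+1}W(x_t^{(l+1)})\|&\le\|W(x_t)-W(x_t^{(l+1)})\|+\|\Pi^\perp_{l+1}W(x_t)\|\\&\le C\epsilon_{l+1}(t)+C\epsilon_l(t)+2^{-K}.\end{aligned}$$
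The vectors being normalized have norm at least $1-Ch$, and $\|\mathsf n(a)-\mathsf n(a')\|\le\|a-a'\|/\sqrt{\|a\|\|a'\|}$. Hence
$$\epsilon_{l+1}(t+1)\le(1+C_1h)\,\epsilon_{l+1}(t)+C_1h\big(\epsilon_l(t)+2^{-K}\big).$$

We claim that
$$\epsilon_l(t)\le2^{1-l}e^{4C_1ht}\qquad(l\le K,\ t\le t_*).\tag{7}$$
This is trivial when $t=0$ or $l=0$. Suppose it holds at time $t$. Then $\epsilon_K(t)\le2^{-K/2}$, so $x_t\in\mathcal K$. The recurrence now bounds $\epsilon_{l+1}(t+1)$ by $2^{-l}e^{4C_1ht}(1+4C_1h)$, which proves (7) at time $t+1$. In particular, $x_t\in\mathcal K$ and $\|x_t-x_t^{(K)}\|\le2^{-K/2}$ for all $t\le t_*$.

**Step 3. The gain in one step.** For $s<t_*$, write $W(x_s)=\mu x_s+r$ with $r\perp x_s$. Both $|\mu|$ and $\|r\|=\operatorname{res}(x_s)$ are at most $C$. Then
$$x_{s+1}-x_s=\frac{h}{1+h\mu}\,r+O(h^2\|r\|^2).$$
Taylor expansion in $\mathcal K$ gives
$$\|x_{s+1}-x_s\|\le Ch,\qquad H(x_{s+1})-H(x_s)=(1+O(h))\,h\operatorname{res}(x_s)^2.\tag{8}$$
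Since $H$ is bounded on $\mathcal K$,
$$h\sum_{s<t_*}\operatorname{res}(x_s)^2\le C.\tag{9}$$

**Step 4. Conclusion.** For $s\le t_*$, write $x_s^{(K)}=Eu_s$. Then $\operatorname{def}(u_s)\le C4^{-K}$ and $\overline{\operatorname{res}}(u_s)\le\operatorname{res}(x_s)+2d^{-\eta_0}$. For $1\le D\le\tau_*$ we have $d^{-\eta_0}\ll D^{-5/2}$, so Proposition 2.1 yields
$$\operatorname{res}(x_s)\le\tfrac12c_0D^{-5/2}\quad\Longrightarrow\quad\operatorname{dist}(x_s,V^{(D)})\ge\tfrac12c_0D^{-1/2}.\tag{10}$$

Given $t\le d^\eta\sqrt{k/d}$, take $D=\lceil C_2\tau\rceil$. If $C_2$ is large, (7) gives $\operatorname{dist}(x_t,V^{(D)})\le\frac14c_0D^{-1/2}$. The hypothesis of (10) therefore fails at $s=t$, which is the lower bound in (a). The upper bound in (a) follows from (9) and $\operatorname{res}(x_0)\le C$.

Since $D^5\ll\tau_*$, (9) also shows that the hypothesis of (10) holds at some $s\in[t,t+CD^5/h]$. For this $s$ we get $\|x_s-x_t\|\ge\frac14c_0D^{-1/2}$, which is (b).

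Part (c) follows from Lemma 2.2(ii)–(iii) and $\|x_t-x_t^{(K)}\|\le2^{-K/2}$.

For (d), the first claim follows from (8). Given $x_0$ and $Gx_0$, the vector $\Pi_{x_0}^\perp G^{\mathsf T}(Gx_0)^{p-1}$ is Gaussian with covariance $\|(Gx_0)^{p-1}\|^2\,\Pi^\perp_{x_0}$. So $\operatorname{res}(x_0)^2=\kappa(1)+o(1)$ with high probability. By the Lipschitz bound on $\mathcal K$, $\operatorname{res}(x_s)^2=\kappa(1)+O(hs)+o(1)$. Sum (8) over $s<t$ and use $p\sqrt{kd}\,h=pd/m$. ∎

### A.1 Proof of Lemma A.1

Let $W_0=\nabla H_0$, and extend the inner product bilinearly to $\mathbb C^j$. For $\omega\in\mathbb C$ define
$$\Gamma_\omega(u)=\frac{u+\omega hW_0(u)}{\sqrt{1+2\omega h\langle u,W_0(u)\rangle+\omega^2h^2\langle W_0(u),W_0(u)\rangle}} .$$
Then $u_{t+1}=\Gamma_1(u_t)$. By Lemma D.1, $\|W_0(u)\|\le C$ for complex $u$ with $\|u\|\le2$. Hence $\Gamma_\omega(u)$ is analytic, with $\|\Gamma_\omega(u)-u\|\le Ch$, for $\|u\|\le2$ and $|\omega|\le2$.

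Split $[0,t_*]$ into at most $C\tau_*$ blocks of length at most $c/h$. Let $u$ be the first iterate of a block, and put $\phi(v)=\langle\xi,v\rangle^{p-1}$. For $s\le c/h$, the form $\phi(\Gamma_\omega^s(u))$ is analytic in $|\omega|\le2$ and has norm at most $C$. By Cauchy's estimate, its value at $\omega=1$ is within $C4^{-K}$ of the sum $\pi(s)$ of its first $2K$ Taylor coefficients.

Since $\Gamma_0$ is the identity, the operator $\mathcal D\phi=\phi\circ\Gamma_\omega-\phi$ raises the order of vanishing in $\omega$ by at least one. Also $\phi\circ\Gamma_\omega^s=\sum_i\binom si\mathcal D^i\phi$. Therefore $\pi(s)$ is a polynomial in $s$ of degree less than $2K$, whose coefficients are real forms. The span of these coefficients over all blocks is the required space. ∎

## Appendix B. The optimal rate: Proof of Theorem 3.2

**Part (a).** Take $\eta'=\eta_0/2$. We simulate the method by an exploration.

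In round $l$, first take seed steps of level $l-1$ until the explored space contains every submitted vector. A requested product then equals $d^{-p/2}G^{\mathsf T}\phi(y_1,y_2,\dots)$, where $\phi$ is a product of $p-1$ linear functions of the variables of level below $l$. Next take query steps of level $l$ until the $\psi_j$ span all these $\phi$. The answers are now determined by the history, so the next round can be simulated.

At the end, use a seed step of level $D$, if needed, to write the output as $x=Eu$. Use a query step of level $D+1$, if needed, to make $\operatorname{def}(u)=0$.

The exploration has at most $pd^{\eta'}+2$ steps, and $u_{>D}=0$. Proposition 2.1 and Lemma 2.2(i) give $\operatorname{res}(x)\ge c_0D^{-5/2}-d^{-\eta_0}$. This proves (a) for $\eta\le\eta_0/3$.

**Part (b).** For bounded $D$, a fixed output works by Lemma 2.2(iii). For large $D$ we use the following deterministic lemma.

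**Lemma B.1.** *For every large $D$ there is a triangular system consisting of at most $D$ seeds at level $0$ and at most one index at each level $1,\dots,D$. It has a unit vector $u$ with*
$$\operatorname{def}(u)=0,\qquad\overline{\operatorname{res}}(u)\le CD^{-5/2},\qquad\|u_{>l}\|\le Cl^{-1/2}\quad(l\ge1).$$

The polynomials $\psi_j$ of this system need not be forms, so we homogenize them. Add $M$ further seeds at level $0$, and let $\varrho$ be the average of the squares of their variables. Let $\psi^\sharp$ be obtained from $\psi$ by multiplying each monomial of degree $p-1-2i$ by $\varrho^i$.

The coefficients of $\psi_j$ are at most $D^C$, and $\|\varrho^i-1\|\le CM^{-1/2}$. Hence $\|\psi_j^\sharp-\psi_j\|\le D^CM^{-1/2}$. Take $M$ to be a sufficiently large power of $D$, and apply Gram–Schmidt to the nonzero $\psi_j^\sharp$ in order. The result is a triangular system of forms, each within $D^{-4}$ of the original $\psi_j$. The operator $U$ changes by at most $D^{-3}$, so we still have $\overline{\operatorname{res}}(u)\le CD^{-5/2}$. The map $\sharp$ is linear and fixes the form $\Phi(u)$, so we still have $\operatorname{def}(u)=0$.

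Run the exploration with fixed seeds and these forms, and output $Eu$. Each $G^{\mathsf T}f_j$ is a known linear combination of at most $(2D+M)^{p-1}$ products $\mathbf T(I,e_{i_1},\dots,e_{i_{p-1}})$ with indices below $j$. Each query step is therefore one round of a block method. If $\eta$ is small, the budget is respected and Lemma 2.2(i) gives $\operatorname{res}(Eu)\le CD^{-5/2}$. After $l$ rounds the method knows $E(u-u_{>l})$. ∎

### B.1 Proof of Lemma B.1

**The ambient space.** Let $\mathcal H$ be a separable infinite-dimensional Hilbert space. Fix an isometry $U:\mathcal P(\mathcal H)\to\mathcal H$ whose range has infinite codimension. Here *seeds* are fixed orthonormal vectors orthogonal to that range. Define $\bar H$ and $B_x$ as in (3), and put
$$b(q)=\sqrt{\kappa'(q)},\qquad\mathcal E(z)=\nabla\bar H(z)-2b(\|z\|^2)\,z .$$

We build a finite-dimensional space $X$, starting from the span of finitely many seeds. One *operation* adds to $X$ a vector $U\phi$ with $\phi\in\mathcal P(X)$. At all times $U^*X\subseteq\mathcal P(X)$. So if $z\in X$, then $B_z^*z\in X$, and $\mathcal E(z)\in X$ after one more operation.

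Apply Gram–Schmidt to the successive $\phi$ to get $\psi_1,\psi_2,\dots$. The seeds and the vectors $U\psi_j$ are an orthonormal basis of $X$. In this basis the $\psi_j$ define a triangular system with one index per positive level, whose function $\bar H$ is the restriction of the ambient one. It therefore suffices to construct a unit vector with small $\mathcal E$ in few operations.

**The initial vector.** Let $q\in[1/2,1]$, let $L$ be a large integer, and put $q_j=jq/L$. Let $g_1$ be a seed, and define recursively
$$\bar z_j=\sqrt{q/L}\,(g_1+\dots+g_j),\qquad g_{j+1}=\frac{U(\Phi(\bar z_j)-\Phi(\bar z_{j-1}))}{b_j\sqrt{q/L}},\qquad b_j^2=\frac{\kappa(q_j)-\kappa(q_{j-1})}{q/L}.$$
By (2) and induction, the $g_j$ are orthonormal. Since $\kappa'(0)>0$, we have $b_j=b(q_j)+O(1/L)$. For $z=\bar z_L$, (2) gives
$$U\Phi(z)=\sqrt{q/L}\sum_{j\le L}b_jg_{j+1},\qquad B_z^*z=\sum_{j<L}\frac{\kappa'(q_j)\bar z_j-\kappa'(q_{j-1})\bar z_{j-1}}{b_j}.$$
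For $1<i<L$, the coefficient of $g_i$ in $\nabla\bar H(z)$ is $\sqrt{q/L}$ times
$$b_{i-1}+\frac{\kappa'(q_i)}{b_i}+\sum_{i<j<L}\frac{\kappa'(q_j)-\kappa'(q_{j-1})}{b_j}=2b(q)+O(1/L).$$
The remaining three coefficients are $O(L^{-1/2})$. Thus $\|z\|^2=q$ and $\|\mathcal E(z)\|\le CL^{-1/2}$.

**Reducing the residual.** The main step is the following lemma.

**Lemma B.2.** *There are constants $\lambda>1>\theta>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ be real. Let $z$ be built by operations from finitely many seeds, with $\|z\|^2\in[1/2,2]$ and $\|\mathcal E(z)\|\le\lambda\ell^{-5/2}$. With one new seed and at most $C\ell$ further operations, one can build $x$ such that*
$$\|x-z\|^2\le C/\ell,\qquad\|\mathcal E(x)\|\le(\lambda-\theta/2)\,\ell^{-5/2}.$$
*The increment $x-z$ is orthogonal to every vector built from the old seeds, and $x$ depends continuously on $z$.*

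Put $\ell_j=\ell_0(1-\theta/(2\lambda))^{-2j/5}$. Enlarge $\ell_0$ so that $\sum_jC/\ell_j\le1/2$. Then fix $L$ so that the initial vector $z_0$ satisfies $\|\mathcal E(z_0)\|\le\lambda\ell_0^{-5/2}$ for all $q\in[1/2,1]$.

Repeated use of Lemma B.2 gives vectors $z_j$ with $\|\mathcal E(z_j)\|\le\lambda\ell_j^{-5/2}$. Because $\ell_j$ grows geometrically, $z_j$ is built with at most $C_3\ell_j$ operations and seeds. Let $J$ be the largest index with $C_3\ell_J\le D-1$, so that $\ell_J\asymp D$.

The number $\|z_J\|^2$ is continuous in $q$ and lies in $[q,q+1/2]$. It therefore equals $1$ for some $q\in[1/2,1]$. For that $q$ take $u=z_J$, and add $U\Phi(u)$ in one last operation so that $\operatorname{def}(u)=0$. Then $\overline{\operatorname{res}}(u)\le\lambda\ell_J^{-5/2}$. The increments are orthogonal, so $\|u-z_j\|^2\le C/\ell_j$. Since $z_j$ lives on levels at most $C_3\ell_j$, this gives the bound on $u_{>l}$. ∎

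### B.2 Proof of Lemma B.2

In this proof $C$ does not depend on $\lambda$, $\theta$ or $\ell$. Write $q=\|z\|^2$ and $b=b(q)$. Derivatives of $\kappa$ are evaluated at $q$ unless an argument is shown.

Let $\mathcal H_0$ be the smallest closed subspace that contains the old seeds and satisfies $U\mathcal P(\mathcal H_0)\subseteq\mathcal H_0$. It is the orthogonal sum of $U\mathcal P(\mathcal H_0)$ and the span of those seeds. Hence $U^*\mathcal H_0\subseteq\mathcal P(\mathcal H_0)$, both $z$ and $\mathcal E(z)$ lie in $\mathcal H_0$, and a new seed $\omega$ lies in $\mathcal H_0^\perp$. The space $\mathcal P(\mathcal H)$ splits orthogonally according to the number of tensor factors in $\mathcal H_0^\perp$. We call this number the *new degree*.

**Step 1. The shift and its roots.** For $v\in\mathcal H_0^\perp$ define
$$Sv=b^{-1}U\Phi'(z)v,\qquad\mathsf s(v)=b^{-1}U\big[\Phi(z+v)-\Phi(z)-\Phi'(z)v\big].$$
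By (2), $S$ is an isometry of $\mathcal H_0^\perp$ into itself. Call $y\in\mathcal H_0^\perp$ a *root* if $S^*y=0$. For roots $y,y'$ we have $\langle S^iy,S^jy'\rangle=\mathbf 1_{i=j}\langle y,y'\rangle$.

The seed $\omega$ is a root. So is $\mathsf s(v)$, because it comes from new degrees at least two while the range of $S$ comes from new degree one. For $\|v\|,\|v'\|\le1$,
$$\|\mathsf s(v)-\mathsf s(v')\|\le C\max(\|v\|,\|v'\|)\,\|v-v'\|.\tag{11}$$

Let $x=z+v$ and $b_+=b(q+\|v\|^2)$. For any $y$, the vector $B_x^*y$ is the gradient at $x$ of $x'\mapsto\langle y,U\Phi(x')\rangle$. Using (2), and $U^*z\in\mathcal P(\mathcal H_0)$ for the first identity, we get for $w\in\mathcal H_0^\perp$
$$\begin{aligned}B_x^*z&=B_z^*z,& B_x^*Sw&=bw+\frac{\kappa''}{b}\langle v,w\rangle z,\\ B_x^*\omega&=0,& B_x^*\mathsf s(v)&=\frac{b_+^2-b^2}{b}\,x-\frac{\kappa''}{b}\|v\|^2z.\end{aligned}\tag{12}$$

**Step 2. A root that acts on the old residual.** For $a\in\mathcal H_0$ and $w\in\mathcal H_0^\perp$, let
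$$\zeta=U\Big(\Phi''(z)[a,w]-\frac{\kappa''}{\kappa'}\langle z,a\rangle\,\Phi'(z)w\Big).$$
It comes from new degree one, and (2) gives
$$\langle\zeta,U\Phi(x')\rangle=\langle x',w\rangle\Big[\kappa''(\langle x',z\rangle)\langle x',a\rangle-\frac{\kappa''}{\kappa'}\langle z,a\rangle\,\kappa'(\langle x',z\rangle)\Big].$$
The bracket vanishes on $z+\mathcal H_0^\perp$. Therefore
$$B_{z+v}^*\zeta=\langle v,w\rangle\,\mathsf Ma,\qquad\mathsf Ma=\kappa''a+\Big(\kappa'''-\frac{(\kappa'')^2}{\kappa'}\Big)\langle z,a\rangle z .\tag{13}$$
Taking $v=0$ shows that $\zeta$ is a root.

The eigenvalues of $\mathsf M$ are $\kappa''$ and $\kappa'\cdot(q\kappa''/\kappa')'$. The second is positive because $\kappa'$ has nonnegative coefficients and is not a monomial. Both are bounded below on $[1/2,2]$. So for any $\alpha\in\mathcal H_0$ we can take $a=\mathsf M^{-1}\alpha\in\operatorname{span}(\alpha,z)$, and then $\|\zeta\|\le C\|\alpha\|\|w\|$.

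**Step 3. Two chains.** Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For a root $y$ and real $l\ge2$, put
$$\mathsf R_ly=\sum_{j\ge0}(j+1)\varphi(j/l)S^jy,\qquad\mathsf F_ly=\sum_{j\ge0}\varphi(j/l)S^jy .$$
Each takes at most $l$ operations, and its projection onto the roots is $y$. The operator $\Delta=S+S^*-2I$ acts on the coefficients by second differences, with the coefficient at $j=-1$ set to zero. Hence
$$\begin{aligned}\|\mathsf R_ly\|&\asymp l^{3/2}\|y\|,&\|\Delta\mathsf R_ly\|&\le Cl^{-1/2}\|y\|,\\ \|\mathsf F_ly\|&\le Cl^{1/2}\|y\|,&\|\Delta\mathsf F_ly+y\|&\le Cl^{-3/2}\|y\|.\end{aligned}\tag{14}$$

**Step 4. The increment.** Put $\sigma=\sqrt{\theta/\ell}$. Let $\omega'$ be the positive multiple of $\omega$ for which $w=\mathsf R_\ell\omega'$ has norm $\sigma$. Let $\zeta$ be the root of Step 2 for this $w$ and for $\alpha=-(\ell/\lambda)\mathcal E(z)$. Then $\|\alpha\|\le\ell^{-3/2}$, so both $\omega'$ and $\zeta$ have norm at most $C\sigma\ell^{-3/2}$.

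Set $v_{-1}=0$ and $v_0=\mathsf R_\ell(\omega'+\zeta)$. By (14), $\|v_0\|\le C_4\sigma$ and $\|\Delta v_0\|\le C\sigma\ell^{-2}$. For $i\ge0$ define
$$\rho_i=\mathsf s(v_i)-\mathsf s(v_{i-1}),\qquad v_{i+1}=v_i+\mathsf F_{l_i}\rho_i,\qquad l_i=\max(2,2^{-i}\ell).$$
By (11) and (14), each difference $v_{i+1}-v_i$ is at most $C\sigma\sqrt\ell=C\sqrt\theta$ times the previous one in norm, as long as all $\|v_i\|\le2C_4\sigma$. For small $\theta$, induction gives
$$\|v_i-v_{i-1}\|\le C_4\sigma4^{-i},\qquad\|v_i\|\le2C_4\sigma,\qquad\|\rho_i\|\le C\sigma^24^{-i}.$$

Stop at $i_*=\lceil\log_2\ell\rceil$, and put $v=v_{i_*}$ and $x=z+v$. This takes at most $C\ell$ operations and is continuous in $z$. Also $v\in\mathcal H_0^\perp$ and $\|v\|^2\le C/\ell$.

We record three properties of $v$. First, every root used other than $\omega'$ lies in the range of $U$, and so is orthogonal to $\omega$. Hence $\langle v,w\rangle=\sigma^2$. Second, the projection of $v$ onto the roots is
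$$v-SS^*v=\omega'+\zeta+\mathsf s(v)-\rho_{i_*},\qquad\|\rho_{i_*}\|\le C\theta\ell^{-3}.\tag{15}$$
Third, the vector $f=\Delta v+\mathsf s(v)$ lies in $\mathcal H_0^\perp$ and equals $\Delta v_0+\sum_{i<i_*}(\Delta\mathsf F_{l_i}\rho_i+\rho_i)+\rho_{i_*}$. By (14),
$$\|f\|\le C\sigma\ell^{-2}+C\sigma^2\ell^{-3/2}\sum_i2^{3i/2}4^{-i}+C\theta\ell^{-3}\le C\sqrt\theta\,\ell^{-5/2}.\tag{16}$$

**Step 5. The new residual.** We have $U\Phi(x)=U\Phi(z)+bSv+b\,\mathsf s(v)$. To compute $B_x^*x$, write $x=z+SS^*v+(v-SS^*v)$ and use (12), (13) and (15). In particular $B_x^*\zeta=\sigma^2\alpha=-(\theta/\lambda)\mathcal E(z)$. This gives
$$\begin{aligned}\nabla\bar H(x)={}&\nabla\bar H(z)+b\big(Sv+S^*v+\mathsf s(v)\big)+\frac{b_+^2-b^2}{b}\,x\\&+\frac{\kappa''}{2b}\langle v,\Delta v\rangle z-\frac\theta\lambda\mathcal E(z)+O(\theta\ell^{-3}).\end{aligned}$$
Substitute $\nabla\bar H(z)=2bz+\mathcal E(z)$ and $Sv+S^*v+\mathsf s(v)=2v+f$, and subtract $2b_+x$:
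$$\mathcal E(x)=\Big(1-\frac\theta\lambda\Big)\mathcal E(z)+bf+\frac{(b_+-b)^2}{b}\,x+\frac{\kappa''}{2b}\langle v,\Delta v\rangle z+O(\theta\ell^{-3}).\tag{17}$$

The third and fourth terms cancel to leading order. The root $\mathsf s(v)$ is orthogonal to $\omega'$ and $\zeta$, so (15) and (16) give
$$\langle v,\Delta v\rangle=\langle v,f\rangle-\langle v,\mathsf s(v)\rangle=-\|\mathsf s(v)\|^2+O(\theta\ell^{-3}).$$
By (2), $b^2\|\mathsf s(v)\|^2=\kappa(q+\|v\|^2)-\kappa(q)-\kappa'\|v\|^2$. Taylor expansion now gives
$$\frac{\kappa''}{2b}\|\mathsf s(v)\|^2=\frac{(\kappa'')^2\|v\|^4}{4b^3}+O(\sigma^6),\qquad\frac{(b_+-b)^2}{b}=\frac{(\kappa'')^2\|v\|^4}{4b^3}+O(\sigma^6).$$
Since $x-z=v$, those two terms of (17) sum to $O(\sigma^5+\theta\ell^{-3})$.

The first two terms of (17) are orthogonal, because $\mathcal E(z)\in\mathcal H_0$ and $f\in\mathcal H_0^\perp$. Therefore
$$\ell^{5/2}\|\mathcal E(x)\|\le\sqrt{(\lambda-\theta)^2+C\theta}+C\theta^{5/2}+C\theta\ell^{-1/2}.$$
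Choose $\lambda$ so large that the square root is at most $\lambda-3\theta/4$ for all $\theta\le1$. Then choose $\theta$ small and $\ell_0$ large, so that the other two terms sum to at most $\theta/4$. ∎

## Appendix C. The triangular form: Proof of Lemma 2.2

**Step 1. Conditioning.** Let $F_j$ be the span of the vectors $f_i$ from query steps $i\le j$. By construction $G^{\mathsf T}F_j\subseteq V_j$. We claim that, given $\mathcal F_j$,
$$G\Pi_{V_j}^\perp\overset{d}{=}\Pi_{F_j}^\perp\tilde G\,\Pi_{V_j}^\perp,\tag{18}$$
where $\tilde G$ is an independent copy of $G$.

Assume this for $j-1$, and consider a query step with $f_j\notin F_{j-1}$. Let $\hat f_j=\mathsf n(\Pi^\perp_{F_{j-1}}f_j)$. The row $\Pi_{V_{j-1}}^\perp G^{\mathsf T}\hat f_j$ is conditionally a standard Gaussian vector of $V_{j-1}^\perp$, independent of $\Pi^\perp_{F_j}G\Pi^\perp_{V_{j-1}}$. It equals $\chi_je_j$, where $\chi_j^2\sim\chi^2_{d-j+1}$. Reveal this row, and then the column $\Pi_{F_j}^\perp Ge_j$. The column is a standard Gaussian vector of $F_j^\perp$, independent of the remaining block. At any other step, reveal only the column and put $\hat f_j=0$ and $\chi_j=\sqrt d$. This proves (18).

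Completing each column with independent Gaussian coordinates in $F_j$, we obtain
$$y_j=z_j+\chi_j\hat f_j-\Pi_{F_j}z_j,\qquad z_j\overset{\text{iid}}{\sim}\mathsf N(0,I_k),\tag{19}$$
where $z_j$ is independent of $F_j$.

**Step 2. The rows.** Let $Z_i,Y_i\in\mathbb R^n$ be the rows of $(z_1,\dots,z_n)$ and $(y_1,\dots,y_n)$. Put $R=C\sqrt{n+\log d}$. Write $O^*(a)$ for a quantity bounded by $R^Ca$, with $C$ independent of $\eta_0$. With high probability:

- $\|G\|\le2\sqrt k$, and all of $\|Z_i\|$, $|\chi_j-\sqrt d|$ and $\|\Pi_{F_j}z_j\|$ are at most $R$;
- the average over $Z_1,\dots,Z_k$ of each monomial of degree at most $2p$ is within $O^*(k^{-1/2})$ of its Gaussian mean.

The first item is Gaussian concentration. The second follows from Chebyshev's inequality and a union bound over at most $(n+1)^{2p}$ monomials. The Hermite expansion shows that every $\psi_j$ has coefficients $O^*(1)$. The second item therefore applies to products of two $\psi_j$, although they are chosen adaptively.

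We show by induction that $\|y_j-z_j\|_\infty\le\delta^{1/2}$. Suppose this holds for indices below $j$. Then the $f_l$ with $l\le j$ have entries $O^*(1)$, and the Gram matrix of the $f_l/\sqrt k$ is $I+O^*(\delta^{1/2})$. For small $\eta_0$ its eigenvalues lie in $[1/2,2]$. Thus every unit vector of $F_j$ has entries $O^*(k^{-1/2})$. By (19), $\|y_j-z_j\|_\infty=O^*(\delta)$. The exponent of $R$ here does not depend on $j$, so the induction closes.

With the improved bound $O^*(\delta)$, the Gram matrix is $I+O^*(\delta)$. So $\|\hat f_j-f_j/\sqrt k\|=O^*(\delta)$, where we set $f_j=0$ at seed steps. By (19), $y_j-z_j-\delta f_j$ is a vector of $F_j$ of norm $O^*(1+\delta\sqrt d)$. Put $\epsilon=\delta+d^{-1/2}$ and $\psi=(\psi_1,\dots,\psi_n)$. We conclude that
$$Y_i=Z_i+\delta\,\psi(Z_i)+O^*(\delta\epsilon)\qquad(i\le k).$$
For unit $u$ and $r\in\{p-2,p\}$, expanding the power gives
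$$\frac1k\sum_i\langle Y_i,u\rangle^r=(r-1)!!+r\delta\,\mathbb E_\xi\big[\langle\xi,u\rangle^{r-1}\langle\psi(\xi),u\rangle\big]+O^*(\delta\epsilon).\tag{20}$$

**Step 3. Parts (i) and (ii).** For $r=p$, the left side of (20) is $m+p\delta H(Eu)$, and the expectation is $\bar H(u)$. So $H(Eu)-\bar H(u)=O^*(\epsilon)$ on the unit sphere. By Lemma D.1, the tangential gradient of this difference obeys the same bound. Hence
$$\min_\mu\|\Pi_VW(x)-\mu x\|=\overline{\operatorname{res}}(u)+O^*(\epsilon).$$
The left side is at most $\operatorname{res}(x)$. If $\operatorname{def}(u)=0$, then $W(x)\in V$, and the left side equals $\operatorname{res}(x)$. Since $\epsilon\le2d^{-\gamma/2}$, part (i) follows for small $\eta_0$.

For (ii), we have $\|Gx\|_\infty\le2R\le d^{1/5}$. Let $\phi$ be the component of $\Phi(u)$ orthogonal to $\psi_1,\dots,\psi_j$. For $x\in V_j$,
$$\Pi_{V_j}^\perp W(x)=(kd)^{-1/2}\,\Pi_{V_j}^\perp G^{\mathsf T}\phi(y_1,\dots,y_n).$$
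The entries of $\phi(y_1,\dots,y_n)$ are $O^*(\|\phi\|)$, which gives the second claim.

**Step 4. Part (iii).** Fix a unit vector $x\in V$ and let $\Lambda=\operatorname{diag}((Gx)^{p-2})$. Then
$$\sqrt{kd}\,\nabla^2H(x)=(p-1)G^{\mathsf T}\Lambda G-mk\big(I+(p-2)xx^{\mathsf T}\big).$$
The $V\times V$ block of $\nabla^2H(x)$ is bounded, by (i) and Lemma D.1. For all unit $x,v\in V$, Step 2 gives
$$\|\Lambda\|=O^*(1),\qquad\|\Lambda\|_F^2+\|\Lambda Gv\|^2\le Ck,\qquad|(p-1)\operatorname{tr}\Lambda-mk|\le C\sqrt{kd}.$$
The last bound is (20) with $r=p-2$, together with $\mathbb E_\xi\langle\psi(\xi),u\rangle^2\le1$. These bounds are $\mathcal F_n$-measurable, so we may condition on $\mathcal F_n$ and use (18).

Let $v'\perp V$ be a unit vector. Then $\langle v,\nabla^2H(x)v'\rangle$ is a centered Gaussian of variance at most $C/d$. Also $\langle Gv',\Lambda Gv'\rangle$ is a Gaussian quadratic form with matrix $\Pi_{F_n}^\perp\Lambda\Pi_{F_n}^\perp$, whose trace is $\operatorname{tr}\Lambda+O^*(1)$. By Lemma D.2, for every large constant $A$,
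$$\mathbb P\big(|\langle v,\nabla^2H(x)v'\rangle|+|\langle v',\nabla^2H(x)v'\rangle|>A\ \big|\ \mathcal F_n\big)\le4e^{-cAd}.$$
Take a union bound over $1/(2p)$-nets for $x$, $v$ and $v'$, which have $e^{Cd}$ points in total. By Lemma D.1 and homogeneity, $\|\nabla^2H\|\le C$ on the unit ball of $V$.

Since $\|G\|\le2\sqrt k$, the third derivative of $H$ is at most $d^C$ on the unit ball of $\mathbb R^d$. The Hessian bound therefore extends to $\mathcal K$. The bounds on $W$ and $H$ follow by integrating from the origin. ∎

## Appendix D. Supporting lemmas

**Lemma D.1.** *Let $P$ be a real polynomial of degree at most $p$ on a Euclidean space, and let $\|P\|_\infty$ be the maximum of $|P|$ on the unit sphere.*

*(a) The tangential gradient of $P$ on the sphere has norm at most $p\|P\|_\infty$.*

*(b) $\|P\|_\infty$ is at most twice the maximum of $|P|$ on any geodesic $1/(2p)$-net of the sphere.*

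*(c) If $P$ is homogeneous of degree $p$, its symmetric multilinear form has norm at most $(p^p/p!)\|P\|_\infty$.*

*Proof.* On a great circle, $P$ is a trigonometric polynomial of degree at most $p$. So (a) is Bernstein's inequality, and (b) follows from (a). Part (c) follows from the polarization identity. ∎

**Lemma D.2** (Hanson–Wright inequality, [Ver18, Theorem 6.2.1]). *For a standard Gaussian vector $g$, a square matrix $M$ and $t>0$,*
$$\mathbb P\big(|g^{\mathsf T}Mg-\operatorname{tr}M|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\Big\}\Big),$$
*where $c>0$ is an absolute constant.*
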